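\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\mbk}{\mathbb{K}}
\newcommand{\bc}[1]{\mathcal{#1}}
\newtheorem{propn}{Proposition}

\begin{document}
\begin{center}
{\Large\bfseries Type III as a Projection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Type III sums of squares (SSs) are the usual means of testing factor effects in
unbalanced designs. LaMotte (2017) showed that a Type III SS tests the estimable
part of the corresponding ANOVA effect, and that it tests the effect exactly when
all of it is estimable. A short proof is given here. Both properties follow from
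one identity: the Type III functions are the orthogonal projections of the ANOVA
functions onto the estimable functions that are free of the non-containing
effects. The identity takes one chain of equivalences, and the model is never
reparameterized. Any list of effects, any pattern of empty cells, and any
covariates are allowed.
\end{abstract}

\vspace{.5cm}\noindent{\sc Key Words}: ANOVA Effects, Estimable Functions, Empty
Cells, Orthogonal Projection

\section{Introduction}
Type III methods originated with Goodnight (1976) and SAS (1978), as instructions
for building a set of estimable functions for each effect named in a
dummy-variable model. The instructions do not refer to the contrasts that define
effects in balanced analysis of variance (ANOVA), so it is not evident what the
resulting sum of squares (SS) tests. For objections to the method, see Milliken
and Johnson (1984) and Venables (2000).

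LaMotte (2017) gave a formula for the Type III SS and proved, for arbitrary sets
of factor and covariate effects, that it tests the estimable part of the ANOVA
effect, and tests the effect exactly if all of it is estimable. That proof
replaces two blocks of the model matrix and follows the non-centrality parameter
into the new parameterization. LaMotte (2018) gave a direct calculation for two
factors with no empty cells. LaMotte (2024) returned to the general setting. I
have seen only the abstract and opening lines of that last paper, and so the
comparisons made here are with the first two.

The aim of this paper is a simpler proof of the general theorem. The theorem is
Proposition \ref{main}. Its proof uses only elementary linear algebra and one
classical Kronecker-product identity, (\ref{expand}), which is derived below.

\bigskip\noindent\fbox{\begin{minipage}{.97\textwidth}Notation is collected in
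Appendix \ref{notation}, which also matches the formulation used here with that
of LaMotte (2017).\end{minipage}}

\bigskip The response is normally distributed with mean vector $X\bm\beta$ and
variance-covariance matrix $\sigma^2\id$, and $\bm y$ is its observed value. A
linear function $\bm g'\bm\beta$ is identified with its coefficient vector
$\bm g$. It is \emph{estimable} iff $\bm g\in\spn(X')$. If $P$ is the orthogonal
projection matrix onto a subspace of $\spn(X)$, then the SS $\bm y'P\bm y$ has
$\tr(P)$ degrees of freedom (df). Its non-centrality parameter
$\|PX\bm\beta\|^2/\sigma^2$ is zero iff $\bm\beta\perp\spn(X'P)$. Accordingly, as
in LaMotte (2017), the SS \emph{tests} a linear space $\bc G$ of functions iff
$\bc G\subset\spn(X'P)$, and it \emph{tests exactly} $\bc G$ iff
$\bc G=\spn(X'P)$.

\section{Type III for an Arbitrary Partition}\label{general}
Let $X=(X_0,X_1,X_2)$, where $X_1$ belongs to the target effect, $X_2$ to the
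other effects that contain it, and $X_0$ to the rest. Either of $X_0$ and $X_2$
may be absent. Partition $\bm\beta$ and each coefficient vector $\bm g$ in the
same way. The Type III functions are the estimable functions that do not involve
$\bm\beta_0$ and are orthogonal to all estimable functions of $\bm\beta_2$ alone.
That is, they form the space $\bc T$ given by
\begin{equation}\label{def}
\bc R=\{\bm g\in\spn(X'):\bm g_0=\bm 0\},\quad
\bc N=\{\bm g\in\bc R:\bm g_1=\bm 0\},\quad
\bc T=\bc R\cap\bc N^\perp .
\end{equation}
The Type III SS is $SS_3=\bm y'\Proj_3\bm y$, where $\Proj_3$ projects
orthogonally onto $\bc S_3=\{\bm h\in\spn(X):X'\bm h\in\bc T\}$. See
\ref{notation}.\ref{same}.

The map $\bm h\mapsto X'\bm h$ takes $\spn(X)$ one-to-one onto $\spn(X')$. Hence
$\spn(X'\Proj_3)=\bc T$, so that \emph{$SS_3$ tests exactly $\bc T$}, with
$\nu_3=\dim\bc T$ df. Under the same map, $\bc R$ and $\bc N$ correspond to the
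orthogonal complements of $\spn(X_0)$ and $\spn(X_0,X_1)$ in $\spn(X)$. Therefore
\begin{equation}\label{df}
\nu_3=\dim\bc R-\dim\bc N=\rank(X_0,X_1)-\rank(X_0),
\end{equation}
which is by definition the Type II df, $\nu_2$.

\section{Dummy Variables and ANOVA Effects}\label{anova}
Consider $f$ factors with $a_1,\ldots,a_f$ levels, and let $\bm\eta$ be the
vector of cell means. An effect is named by a binary $f$-tuple that marks the
factors it involves. The name $\bm k$ \emph{contains} $\bm j$, written
$\bm j\preceq\bm k$, iff $j_i\le k_i$ for all $i$. With
$U_a=\bm 1_a\bm 1_a'/a$ and $S_a=\id_a-U_a$, let
\[
E_{\bm k}=\bigotimes_{i=1}^f
\begin{cases}\bm 1_{a_i}&\text{if }k_i=0,\\ \id_{a_i}&\text{if }k_i=1,\end{cases}
\qquad
H_{\bm j}=\bigotimes_{i=1}^f
\begin{cases}U_{a_i}&\text{if }j_i=0,\\ S_{a_i}&\text{if }j_i=1.\end{cases}
\]
Any set $\bc J$ of names specifies a dummy-variable model $\bm\eta=E\bm\theta$,
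in which $E$ concatenates the $E_{\bm k}$, $\bm k\in\bc J$. The \emph{ANOVA
$\bm j$ effects} are the functions $\bm c'\bm\eta$ with
$\bm c\in\spn(H_{\bm j})$. Since $U_a$ and $S_a$ are symmetric and idempotent
with $U_aS_a=0$, the $H_{\bm j}$ are symmetric and idempotent, and the product of
any two with different names is $0$.

Substitute $\bm 1_a\bm 1_a'=a\,U_a$ and $\id_a=U_a+S_a$ in the Kronecker product
$E_{\bm k}E_{\bm k}'$ and multiply out. This gives
\begin{equation}\label{expand}
E_{\bm k}E_{\bm k}'=d_{\bm k}\sum_{\bm j\preceq\bm k}H_{\bm j},
\qquad d_{\bm k}=\prod_{i:\,k_i=0}a_i>0,
\end{equation}
a standard relation for orthogonal designs (see Tjur 1984). It is used in two
ways. First, it gives
$\|E_{\bm k}'\bm q\|^2=d_{\bm k}\sum_{\bm j\preceq\bm k}\|H_{\bm j}\bm q\|^2$ for
every $\bm q$, so that
\begin{equation}\label{kernel}
E_{\bm k}'\bm q=\bm 0\iff H_{\bm j}\bm q=\bm 0\text{ for all }\bm j\preceq\bm k .
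\end{equation}
Second, summing it over $\bm k\in\bc J$ and multiplying by $H_{\bm j}$ gives
\begin{equation}\label{eigen}
H_{\bm j}EE'=\lambda_{\bm j}H_{\bm j},\qquad
\lambda_{\bm j}=\sum\{d_{\bm k}:\bm k\in\bc J,\ \bm j\preceq\bm k\}.
\end{equation}

\section{Type III in Models for Factor Effects}\label{result}
Let the mean vector of the response be
\begin{equation}\label{model}
X\bm\beta=Z\bm\gamma+\mbk\bm\eta,\qquad \bm\eta=E\bm\theta,\qquad
X=(Z,\mbk E),\qquad \bm\beta=\binom{\bm\gamma}{\bm\theta}.
\end{equation}
Without covariates, $Z$ is absent and $\mbk$ is the incidence matrix of subjects
in cells, with a zero column for each empty cell. In this section, however,
\emph{$Z$ and $\mbk$ are arbitrary real matrices}, so that models with covariates
are included (Section \ref{covariates}).

Fix a target $\bm j_*\in\bc J$, and let $\bc J_0$ be the set of members of
$\bc J$ that do not contain it. Then $X_0$ consists of $Z$ and the
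$\mbk E_{\bm k}$ with $\bm k\in\bc J_0$; $X_1=\mbk E_{\bm j_*}$; and $X_2$
consists of the remaining columns. The ANOVA effect that corresponds to the
target is $H_*\bm\eta$, where
\[
H_*=\sum_{\bm j\in\bc J_*}H_{\bm j},\qquad
\bc J_*=\{\bm j\preceq\bm j_*:\text{no member of }\bc J_0\text{ contains }\bm j\}.
\]
The set $\bc J_*$ always includes $\bm j_*$, and it is just $\{\bm j_*\}$ if
$\bc J$ lists every name contained in $\bm j_*$. The linear functions of
$H_*\bm\eta$ form the space
\[
\bc A=\left\{\binom{\bm 0}{E'\bm c}:\bm c\in\spn(H_*)\right\},
\]
and the \emph{estimable part} of $H_*\bm\eta$ is $\bc A\cap\spn(X')$. Let
$\Proj_{\bc R}$ denote the orthogonal projection onto $\bc R$.

\begin{propn}\label{main}
In the model (\ref{model}), $\bc T=\Proj_{\bc R}\,\bc A$. Furthermore:
\begin{enumerate}
\item[(a)] $SS_3$ tests the estimable part of $H_*\bm\eta$.
\item[(b)] If all of $H_*\bm\eta$ is estimable, then $SS_3$ tests exactly
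$H_*\bm\eta=\bm 0$.
\item[(c)] $\dim[\bc A\cap\spn(X')]\le\nu_3=\nu_2\le\rank(\mbk H_*)\le\tr(H_*)$.
\end{enumerate}
\end{propn}

\noindent{\bf Proof.} Let $\bm g=X'\bm h\in\bc R$, and put $\bm q=\mbk'\bm h$.
Then $\bm g=\binom{\bm 0}{E'\bm q}$, and $E_{\bm k}'\bm q=\bm 0$ for all
$\bm k\in\bc J_0$. By (\ref{kernel}), $H_{\bm j}\bm q=\bm 0$ whenever a member of
$\bc J_0$ contains $\bm j$. The only $\bm j\preceq\bm j_*$ not covered by this
are those in $\bc J_*$. Hence
\begin{equation}\label{chain}
\begin{aligned}
\bm g\in\bc N
&\iff E_{\bm j_*}'\bm q=\bm 0
  &&\text{(definition of $\bc N$)}\\
&\iff H_{\bm j}\bm q=\bm 0\text{ for all }\bm j\in\bc J_*
  &&\text{(by (\ref{kernel}))}\\
&\iff H_{\bm j}EE'\bm q=\bm 0\text{ for all }\bm j\in\bc J_*
  &&\text{(by (\ref{eigen}); $\lambda_{\bm j}\ge d_{\bm j_*}>0$)}\\
&\iff \bm g\perp\bc A
  &&\text{(definition of $\bc A$)}\\
&\iff \bm g\perp\Proj_{\bc R}\,\bc A
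  &&\text{(since $\Proj_{\bc R}\,\bm g=\bm g$).}
\end{aligned}
\end{equation}
Thus $\bc N$ and $\Proj_{\bc R}\,\bc A$ are orthogonal complements in $\bc R$,
which says that $\bc T=\Proj_{\bc R}\,\bc A$.

If $\bm c\in\spn(H_*)$, then $H_{\bm j}\bm c=\bm 0$ for $\bm j\notin\bc J_*$, and
so $E_{\bm k}'\bm c=\bm 0$ for all $\bm k\in\bc J_0$, by (\ref{kernel}). Members
of $\bc A$ therefore do not involve $\bm\beta_0$, and the estimable ones lie in
$\bc R$. They are fixed by $\Proj_{\bc R}$, so they belong to $\bc T$. This is
(a). If all members of $\bc A$ are estimable, then all are fixed, and
$\bc T=\bc A$. This is (b).

For (c), if $\bm h\in\bc S_3$ and $H_*\mbk'\bm h=\bm 0$, then (\ref{chain}) gives
$X'\bm h\in\bc N\cap\bc T=\{\bm 0\}$, and hence $\bm h=\bm 0$. So
$\nu_3\le\rank(\mbk H_*)$. The rest follows from (a), (\ref{df}), and
$\rank(H_*)=\tr(H_*)$.\hfill$\Box$

\vspace{.3cm}That completes the proof of the theorem. LaMotte (2017, Section 5)
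left open whether $SS_3$ can test any ANOVA effect outside the estimable part of
$H_*\bm\eta$. It cannot. The argument is included because it is so brief, with no
claim of priority over LaMotte (2024).

\begin{propn}\label{converse}
If an ANOVA effect $\bm c'\bm\eta$, with $\bm c\in\spn(H_{\bm j})$ for some
$\bm j$, belongs to $\bc T$, then it belongs to the estimable part of
$H_*\bm\eta$.
\end{propn}

\noindent{\bf Proof.} Its coefficient vector $\bm g=\binom{\bm 0}{E'\bm c}$ lies
in $\bc R$, so it is estimable. If $\bm j\in\bc J_*$, then $\bm g\in\bc A$. If
some $\bm k\in\bc J_0$ contains $\bm j$, then $E_{\bm k}'\bm c=\bm 0$, and
(\ref{kernel}) gives $\bm c=H_{\bm j}\bm c=\bm 0$. In the remaining case
$\bm j\not\preceq\bm j_*$. Then $E_{\bm j_*}'\bm c=\bm 0$ by (\ref{kernel}), and
$\bm g\in\bc N\cap\bc T=\{\bm 0\}$.\hfill$\Box$

\section{Illustration}
Proposition \ref{main} also identifies the additional contrasts that Type III
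tests when an effect is only partly estimable. Take the $3\times3$ example of
LaMotte (2017, Section 6), with $\bc J=\{00,01,10,11\}$, target $\bm j_*=10$, and
only the $1,1$ cell empty. Write vectors indexed by cells as $3\times3$ tables,
and let $q_{i+}$ denote a row sum. Then $\bc R$ consists of the $E'\bm q$ for
which $\bm q$ has zero column sums and $q_{11}=0$. For tables with zero column
sums,
\[
(E'\bm r)'(E'\bm q)=\sum_i r_{i+}q_{i+}+\sum_{i,j}r_{ij}q_{ij}.
\]

Two contrasts span $\bc A$. One is the difference between the marginal means of
rows 2 and 3. It is estimable, so the projection leaves it unchanged. The other,
$\bm c'\bm\eta$, is not estimable. Compare it with $\bm t'\bm\eta$, where
\[
\bm c=\begin{pmatrix}2&2&2\\-1&-1&-1\\-1&-1&-1\end{pmatrix},\qquad
\bm t=\begin{pmatrix}0&2&2\\0&-1&-1\\0&-1&-1\end{pmatrix}.
\]
For every $\bm q$ as above, $(E'\bm c)'(E'\bm q)=12q_{1+}$ and
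$(E'\bm t)'(E'\bm q)=9q_{1+}$. Since $E'\bm t\in\bc R$, it follows that
$\Proj_{\bc R}E'\bm c=\frac43E'\bm t$. The second Type III contrast is therefore
\[
\bm t'\bm\eta=2(\eta_{12}+\eta_{13})-(\eta_{22}+\eta_{23}+\eta_{32}+\eta_{33}),
\]
in agreement with the one reported by LaMotte.

\section{Models with Covariates}\label{covariates}
With covariate vectors $\bm x_1,\ldots,\bm x_m$, the mean vector is
$\sum_{i=0}^m\mbk_i\bm\eta_i$. Here $\mbk_0$ is the incidence matrix,
$\mbk_i=\Diag(\bm x_i)\mbk_0$ for $i\ge1$, and each
$\bm\eta_i=E^{(i)}\bm\theta_i$ is a dummy-variable sub-model with its own list of
names. By definition, an effect can contain only effects in its own sub-model
(LaMotte 2017, Section 7).

For a target in sub-model $i$, all columns of the other sub-models thus belong to
$X_0$. Call them $Z$, and set $\mbk=\mbk_i$ and $E=E^{(i)}$. This is the model
(\ref{model}), and Propositions \ref{main} and \ref{converse} apply as they
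stand, with $\bm\eta=\bm\eta_i$.

\section{Concluding Comments}
The proof in LaMotte (2017) replaces $X_2$ by a matrix $X_{2*}$, relying on a
direct-sum decomposition of $\spn(X)$. It then adjusts the target's dummy
variables for those in $\bc J_0$, computes the non-centrality parameter in the
new parameters, solves the estimability conditions, and identifies the adjusted
term with $H_*\bm\eta$. Covariates require a second pass through the argument.
None of these steps is needed here.

One calculation is common to both proofs. Relation (\ref{eigen}) is, in
substance, the calculation in LaMotte's Proposition 3, whose conclusion amounts
to $\bc N\perp\bc A$. The saving comes from staying with coefficient vectors,
where SAS defined Type III, and from noticing that the calculation can be
reversed because $\lambda_{\bm j}>0$. Within $\bc R$, orthogonality to $\bc A$
then characterizes $\bc N$, and this determines all of $\bc T$, whether or not
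the effect is estimable.

The identity $\bc T=\Proj_{\bc R}\,\bc A$ also separates the roles of the model
and the design. The space $\bc A$ does not depend on the design, which enters
only through the estimable functions that make up $\bc R$. Without covariates,
$\spn(X')$ is unchanged by repeating rows of $X$, so the cell sample sizes affect
$\bc T$ only through which of them are zero.

\appendix
\section{Notation and Background}\label{notation}
\begin{enumerate}
\item Vectors are columns, and a prime denotes transpose. The column space of $A$
is $\spn(A)$, the orthogonal projection matrix onto it is $\Proj_A$, and $(A,B)$
is column-wise concatenation. The vector of $a$ ones is $\bm 1_a$, and $\id_a$ is
the identity matrix. Orthogonality refers to the ordinary inner product, and
``iff'' means ``if and only if.''

\item The Kronecker product is linear in each factor and satisfies
$(A\otimes B)'=A'\otimes B'$ and $(A\otimes B)(C\otimes D)=AC\otimes BD$.

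\item\label{same} The SS of Section \ref{general} is the one in LaMotte (2017).
Let the columns of $N_{01}$ span $\spn(X_0,X_1)^\perp\cap\spn(X)$, so that
$\bc N=\spn(X'N_{01})$. Then $X'\bm h\perp\bc N$ iff $\bm h$ is orthogonal to the
columns of $XX'N_{01}=X_2X_2'N_{01}$, which is LaMotte's $X_{2*}$. Hence
$\bc S_3=\spn(X_0,X_{2*})^\perp\cap\spn(X)$, as in equation (1) of that paper.

\item Estimability refers here to the model as specified, as it does in LaMotte's
examples. His intermediate propositions are stated in the model with $X_{2*}$ in
place of $X_2$. That amounts to restricting $\bm\beta$ to $\bc M=\bc D+\bc N$,
where $\bc D=\{\bm\beta:\bm\beta_2=\bm 0\}$, and it can make more functions
estimable. Although that model is not used above, (a) and (b) hold in it too.

Indeed, let $\bm v\in\bc A$ agree on $\bc M$ with some $\bm g\in\spn(X')$. Then
$\bm g_0=\bm v_0=\bm 0$. Also $\bm g\perp\bc N$, because $\bm v\perp\bc N$ by
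(\ref{chain}). So $\bm g\in\bc T$, which gives (a). If this holds for every
$\bm v\in\bc A$, then $\bc A\subset\bc T$ as spaces of functions on $\bc M$. The
first of these has dimension $\tr(H_*)$, because $E_{\bm j_*}'$ is one-to-one on
$\spn(H_*)$ by (\ref{kernel}). By (c) the two spaces are equal, which gives (b).

\item The same description gives LaMotte's Proposition 1, that on $\bc M$ the
Type III SS tests exactly the Type II hypothesis. Write $\bm\beta=\bm u+\bm w$
with $\bm u\in\bc D$ and $\bm w\in\bc N$. Since $\bm w\perp\bc T$ and
$\bm u\perp\bc N$, we have $\bm\beta\perp\bc T$ iff $\bm u\perp\bc R$. That holds
iff $\bm h'X_1\bm\beta_1=0$ whenever $X_0'\bm h=\bm 0$, that is, iff
$(\id-\Proj_{X_0})X_1\bm\beta_1=\bm 0$.
\end{enumerate}

\section{Bibliography}
\begin{itemize}\setlength{\itemsep}{0cm}\setlength{\labelsep}{0cm}
\setlength{\itemindent}{-1cm}
\item[] Goodnight, J. H. (1976). The General Linear Models procedure. Proceedings
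of the First International SAS User's Group. SAS Institute Inc., Cary, NC.
\item[] LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.
\item[] LaMotte, L. R. (2018). A formula for Type III sums of squares.
arXiv:1804.00545.
\item[] LaMotte, L. R. (2024). Essential properties of Type III* methods.
arXiv:2402.19029.
\item[] Milliken, G. A., Johnson, D. E. (1984). Analysis of Messy Data, Volume 1:
Designed Experiments. Van Nostrand Reinhold, New York.
\item[] SAS Institute Inc. (1978). SAS Technical Report R-101, Tests of
hypotheses in fixed-effects linear models. Cary, NC.
\item[] Tjur, T. (1984). Analysis of variance models in orthogonal designs.
International Statistical Review 52(1): 33--65.
\item[] Venables, W. N. (2000). Exegeses on linear models. Paper presented to the
S-Plus User's Conference, Washington, DC, October 1998.
\end{itemize}

\end{document}
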